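# Sharp rule counts for long-horizon prediction by disturbed fuzzy systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a disturbed fuzzy system, the firing level of each rule is multiplied by a function of the prediction horizon. We determine how many rules this saves for several classes of time-series. The uniform error is fixed and small, the membership functions are arbitrary continuous functions, and polynomial degrees are unrestricted.

Consider an integrable flow in action-angle form, with a frequency map of constant rank $r\ge1$ and a nondegenerate output, such as the full state. Prediction up to horizon $T$ takes $\Theta(T^{r/(r+1)})$ disturbed rules, against $\Theta(T)$ static ones. For discrete quadratic chirps the counts are $T^{3/4+o(1)}$ and $\Theta(T)$. For outputs of positive entropy both are $\Theta(T)$. The construction also shows that the $M\times M$ Sylvester–Hadamard matrix has sign-rank $\Theta(\sqrt M)$, so Forster's lower bound is sharp up to a constant.

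## 1. Introduction

A predictor receives the present state $x$ of a system and a horizon $h$, and estimates the output $h$ units of time later. Fuzzy systems can approximate any continuous map of this kind on a compact set (Wang and Mendel, 1992), although their usual forms lose this property when the number of rules is bounded (Moser, 1999). It is therefore important to know how the number of rules grows with the horizon.

If the membership functions may be adapted to the target, the least number of static rules is essentially a matrix rank (Yam et al., 1999). The same rank limits linear reduced models and finite Koopman models, whose exact versions exist only for special systems (Kvalheim and Arathoon, 2023; Liu et al., 2023). Even for one oscillator whose frequency ranges over an interval, this rank grows in proportion to the horizon (Landau and Pollak, 1962). High-frequency wave kernels meet a similar barrier (Engquist and Zhao, 2018).

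Salgado and Azevedo Perdicoúlis (2022) introduced the disturbed fuzzy system (DFS), in which the firing levels depend on a disturbance $h$. They studied its derivatives at $h=0$ and used them in a Taylor predictor. Their analysis is local, and leaves open whether the disturbance reduces the number of rules needed over a long horizon.

This paper takes the horizon itself as the disturbance and proves the following orders of growth, for a fixed small uniform error.

| Time-series | Static rules | Disturbed rules |
|---|---|---|
| Integrable flow of frequency rank $r\ge1$, nondegenerate output (Assumption 1) | $T$ | $T^{r/(r+1)}$ |
| Discrete quadratic chirps, nonconstant output | $T$ | $T^{3/4+o(1)}$ |
| Output of positive entropy | $T$ | $T$ |

The first line is the main result. The last follows from a standard counting argument and is included for comparison. Only rules are counted: the fuzzy sets need not be convex, and the degrees and sizes of the disturbances are unrestricted.

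The upper bounds come from merging an $a\times b$ array of local predictors at the cost of $a+b-1$ of them, rather than $ab$. The low rank of the local blocks is familiar from butterfly algorithms (Michielssen and Boag, 1996; Candès et al., 2009). The merging uses a completion of squares like that of Bluestein (1970). Its saving resembles the saving from simultaneous transmission in half-duplex communication (Hoover et al., 2018).

The lower bounds start from the rescaling method of Forster (2002), which was developed for the sign-rank of matrices (see Hatami et al., 2022). With $T$ sampling instants, Forster's spectral bound cannot exceed $\sqrt T$. We iterate the argument, one frequency at a time, to reach $T^{r/(r+1)}$. In the other direction, our construction attains Forster's bound, up to a constant, for his original example, the Sylvester–Hadamard matrix.

Section 2 defines the predictors and gives the merging construction. Section 3 proves a necessary condition for accurate prediction. Section 4 derives the rule counts, Section 5 treats two further examples, and Section 6 concludes.

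## 2. The disturbed fuzzy predictor

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi\mathrm it)$. The symbol $|\cdot|$ denotes the maximum norm of a real vector or the modulus of a complex number. The relation $a\asymp b$ means that $a/b$ lies between two positive constants, which may depend on the system and on the error.

### 2.1 Rule counts

Let $X$ and $H$ be compact metric spaces, and let $y:X\times H\to\mathbb R^m$ be continuous.

**Definition 1 (DFS).** A DFS with $N$ rules is a function

$$
g(x,h)=\frac{\sum_{j=1}^N A_j(x)Q_j(h)P_j(h)}{\sum_{j=1}^N A_j(x)Q_j(h)}. \tag{1}
$$

The memberships $A_j\ge0$, disturbances $Q_j>0$ and consequents $P_j:H\to\mathbb R^m$ are continuous, and $\sum_jA_j>0$ on $X$. The system is *static* if every $Q_j$ equals $1$. Its consequents may still depend on $h$.

**Definition 2 (Rule count).** Fix $\varepsilon>0$. For compact $Y\subset X$ and $J\subset H$, let $N_D(Y,J)$ be the least number of rules of a DFS on $Y\times J$ with $\max|g-y|<\varepsilon$. Define $N_S(Y,J)$ in the same way for static systems.

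In prediction, $y(x,h)=F(\Phi^hx)$, where $\Phi$ is a dynamical system and $F$ is its output. We take $H=[0,T]$ in continuous time and $H=\{0,\dots,T-1\}$ in discrete time, and write $N_D(T)$ and $N_S(T)$. Both are nondecreasing, so we may assume that $T$ is an integer.

**Remark 1.** Suppose $0\in H\subset\mathbb R^n$. The error inequality is strict, so the Weierstrass theorem allows $P_j$ and $Q_j$ to be taken as polynomials. Moving a constant from $Q_j$ to $A_j$ gives $Q_j(0)=1$. Dividing the memberships by their sum gives $A_j\le1$. Thus (1) has the rational form used by Salgado and Azevedo Perdicoúlis (2022).

**Remark 2.** A sum $\sum_{s=1}^R a_s(x)b_s(h)$, with continuous scalar $a_s$ and vector $b_s$, is a static system with $2R$ rules. Indeed, for $c>\max_{s,x}|a_s(x)|$, use the memberships $(1\pm a_s/c)/(2R)$ and the consequents $\pm Rc\,b_s$. Hence lower bounds for $N_S$ also apply to linear models with continuous features.

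For a continuous semiflow on a compact space, piecewise linear interpolation in $h$ gives

$$
N_D(T)\le N_S(T)\le CT. \tag{2}
$$

The same bound holds in discrete time.

### 2.2 Design of a DFS by merging

**Lemma 1.** Let $Y=Y_1\cup\dots\cup Y_a$ and $J=J_1\cup\dots\cup J_b$ be covers by compact sets. If $N_D(Y_i,J_k)\le n_0$ for all $i,k$, then

$$
N_D(Y,J)\le(a+b-1)n_0 .
$$

*Proof.* Let $g^{ik}$ be an accurate DFS on $Y_i\times J_k$, with data $A_s^{ik},Q_s^{ik},P_s^{ik}$ for $1\le s\le n_0$. Add rules with zero membership if necessary. Extend these functions continuously to $Y$ and $J$, keeping $A\ge0$ and $Q>0$. For superscripts outside their ranges, put $A=0$, $Q=1$ and $P=0$.

By compactness, there are closed neighbourhoods $Y_i'$ and $J_k'$ such that $g^{ik}$ has positive denominator and error less than $\varepsilon$ on $Y_i'\times J_k'$. Choose continuous partitions of unity $\alpha_i$ and $\beta_k$ supported in these neighbourhoods.

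Fix $\sigma>0$. For $2\le t\le a+b$ and $1\le s\le n_0$, define a rule by

$$
\begin{aligned}
A_{ts}(x)&=\sum_i\alpha_i(x)e^{-\sigma(t-2i)^2}A_s^{i,t-i}(x),\\
Q_{ts}(h)&=\sum_k\beta_k(h)e^{-\sigma(t-2k)^2}Q_s^{t-k,k}(h),\\
Q_{ts}(h)P_{ts}(h)&=\sum_k\beta_k(h)e^{-\sigma(t-2k)^2}Q_s^{t-k,k}(h)P_s^{t-k,k}(h).
\end{aligned}
$$

We have the identity

$$
(t-2i)^2+(t-2k)^2=2(t-i-k)^2+2(i-k)^2. \tag{3}
$$

Therefore the denominator and numerator of the new system are

$$
(V,U)=\sum_{i,k}\alpha_i(x)\beta_k(h)e^{-2\sigma(i-k)^2}(V_{ik},U_{ik}),
$$

where

$$
(V_{ik},U_{ik})=\sum_t e^{-2\sigma(t-i-k)^2}
\sum_s A_s^{i,t-i}(x)Q_s^{t-k,k}(h)\bigl(1,P_s^{t-k,k}(h)\bigr).
$$

The term $t=i+k$ consists of the denominator and numerator of $g^{ik}$. All other terms tend to zero uniformly as $\sigma\to\infty$.

For large $\sigma$, it follows that $V_{ik}>0$ and $|U_{ik}/V_{ik}-y|<\varepsilon$ on $Y_i'\times J_k'$. At each point, $U/V$ is a convex combination of such ratios. Its error is therefore less than $\varepsilon$. ∎

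## 3. Necessary condition for a DFS as a predictor

Sample (1) at $T$ values of $h$. For every state, the denominator and the $m$ components of the numerator belong to one fixed space,

$$
W=\operatorname{span}\{Q_j,\ Q_jP_{j,1},\dots,Q_jP_{j,m}\}\subset\mathbb R^T,
\qquad \dim W\le(m+1)N. \tag{4}
$$

Our lower bounds for $N_D$ in Theorems 2–4 use only this fact and the positivity of the denominator.

The first lemma is a form of the rescaling theorem of Barthe (1998) and Forster (2002). We include a proof that needs no general-position assumption.

**Lemma 2.** Let $W\subset\mathbb R^T$ have dimension at most $D$ and contain a vector with positive entries. There are a nonempty set $S$ of coordinates and weights $c_h>0$ such that the orthogonal projector $\Pi$ onto

$$
W'=\{(c_hw_h)_{h\in S}:w\in W\}
$$

satisfies $\Pi_{hh}\le\beta:=2D/T$ for every $h\in S$.

*Proof.* Choose a nonempty $S$ minimising $\gamma=\dim(W|_S)/|S|$. Then $0<\gamma\le D/T$. Let $b_h^{\mathsf T}$ be the rows of a basis matrix of $W|_S$. By minimality, any $s$ of these rows have rank at least $\gamma s$. For $t\in\mathbb R^S$, put

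$$
\psi(t)=\log\det\Bigl(\sum_{h\in S}e^{t_h}b_hb_h^{\mathsf T}\Bigr)-\gamma\sum_{h\in S}t_h .
$$

Order the rows by decreasing $t_h$ and select a basis $\mathcal B$ greedily. It contains at least $\gamma s$ of the first $s$ rows, with equality for $s=|S|$. Summation by parts gives $\sum_{\mathcal B}t_h\ge\gamma\sum_St_h$.

By the Cauchy–Binet formula, $\psi(t)\ge\log\bigl(\det(b_h)_{h\in\mathcal B}\bigr)^2$. There are finitely many bases, so $\psi$ is bounded below. It therefore has points with arbitrarily small gradient. With $c_h=e^{t_h/2}$ we have $\partial\psi/\partial t_h=\Pi_{hh}-\gamma$, which proves the claim. ∎

For this projector, $|\Pi_{hh'}|\le(\Pi_{hh}\Pi_{h'h'})^{1/2}\le\beta$. Consequently,

$$
\sum_{h'}\Pi_{hh'}^2=\Pi_{hh}\le\beta,
\qquad
\|v\|_\infty\le\beta\|v\|_1\quad(v\in W'). \tag{5}
$$

**Definition 3 (Nondegenerate output).** A continuous map $G:\mathbb T^n\to\mathbb R^m$ is *nondegenerate* if it is nonconstant on every circle $\{\theta+t\nu:t\in\mathbb R\}$ with $\nu\in\mathbb Z^n\setminus\{0\}$.

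Every injective map is nondegenerate. For $n=1$, every nonconstant map is. A scalar example for any $n$ is $\sum_i2^{-i}\cos2\pi\theta_i$, since the first term that varies along a circle cannot be cancelled by the later ones.

**Lemma 3.** Let $G$ be nondegenerate and $\nu\in\mathbb Z^n\setminus\{0\}$. There is an $\mathbb R^{m+1}$-valued trigonometric polynomial

$$
\Psi(\theta)=\sum_\mu c_\mu e(\mu\cdot\theta)
$$

whose frequencies all satisfy $\mu\cdot\nu\ne0$, and such that $\Psi(\theta)\cdot(1,G(\theta))\ge2$ everywhere.

*Proof.* Let $w=(1,G)/\|(1,G)\|_2$ and $R=\mathrm{Id}-ww^{\mathsf T}$. Denote the average over circles of direction $\nu$ by a bar.

The matrix $\bar R$ is positive definite. Otherwise $w$ would be parallel to a fixed vector along a circle, and $G$ would be constant there. Hence

$$
\Psi_0=w-R\bar R^{-1}\bar w
$$

is continuous. It satisfies $\bar\Psi_0=0$ and $\Psi_0\cdot(1,G)=\|(1,G)\|_2\ge1$. The first identity says that its Fourier coefficients vanish when $\mu\cdot\nu=0$. Take a sufficiently accurate Fejér mean of $3\Psi_0$. ∎

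For $d\in\{1,2\}$, identify $z\in\mathbb T^{d+1}$ with the phase $z(h)=\sum_{j=0}^dz_jh^j$, defined for integer $h$. Put $p=d(d+1)$. For all complex coefficients $a_h$,

$$
\int_{\mathbb T^{d+1}}\Bigl|\sum_{h=0}^{T-1}a_he(z(h))\Bigr|^p\,dz
\le\Lambda\Bigl(\sum_h|a_h|^2\Bigr)^{p/2}. \tag{6}
$$

For $d=1$ this is Parseval's identity, with $\Lambda=1$. For $d=2$ it is the periodic $L^6$ estimate of Bourgain (1993), with $\Lambda=C_\eta T^\eta$ for every $\eta>0$.

The next theorem shows that ratios of vectors in a small space can follow only a small set of phases.

**Theorem 1.** Let $G:\mathbb T^n\to\mathbb R^m$ be nondegenerate, let $E\subset\mathbb R^n$ be a subspace of dimension $r\ge1$, and let $d\in\{1,2\}$. There are constants $\varepsilon_0,C>0$ and a finite set $\mathcal M$ of integer $r\times n$ matrices, each injective on $E$, with the following property.

For every $T$ and every subspace $W\subset\mathbb R^T$ of dimension at most $D$, there is a closed set $Z\subset(\mathbb T^{d+1})^r$ such that:

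(i) The Haar measure of $Z$ is at most $C\Lambda^rT(D/T)^{1+rp/2}$.

(ii) Let $\phi(h)=\sum_{j=0}^d\phi_jh^j$, with $\phi_j\in\mathbb T^n$. Suppose that $v,u_1,\dots,u_m\in W$ satisfy $v>0$ and

$$
\left|\frac{u(h)}{v(h)}-G(\phi(h))\right|\le\varepsilon_0
\qquad(h=0,\dots,T-1).
$$

Then $M\phi\in Z$ for some $M\in\mathcal M$.

*Proof.* **Step 1: the matrices.** We choose their rows recursively. Suppose that $\mu_1,\dots,\mu_i$, with $0\le i<r$, are linearly independent as functionals on $E$.

Consider the vectors in $\mathbb Q^n$ whose restrictions to $E$ are real combinations of these functionals. They form a proper rational subspace, because the coordinate functionals span $E^*$. Choose a nonzero integer vector $\nu$ orthogonal to this subspace. Attach to $(\mu_1,\dots,\mu_i)$ the polynomial $\Psi$ given by Lemma 3, and allow any of its frequencies as $\mu_{i+1}$. Each such choice preserves independence on $E$.

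After $r$ steps we have a finite set $\mathcal M$, and only finitely many polynomials have been used. Choose $\varepsilon_0$ so that all of them satisfy

$$
\Psi(\theta)\cdot(1,\xi)\ge1
\quad\text{whenever }|\xi-G(\theta)|\le\varepsilon_0. \tag{7}
$$

Let $K\ge1$ bound both the number of frequencies in each polynomial and the quantities $|c_\mu\cdot(1,\xi)|$ for these $\xi$.

**Step 2: the set $Z$.** If $W$ contains no positive vector, take $Z$ empty. Otherwise apply Lemma 2. For $(z^1,\dots,z^r)\in(\mathbb T^{d+1})^r$, define nonnegative vectors on $S$ by

$$
\rho_0=1,\qquad \rho_i=\bigl|\Pi\bigl(\rho_{i-1}\,e(z^i)\bigr)\bigr|. \tag{8}
$$

Products and moduli are taken entrywise. Since $\rho_{i-1}$ does not depend on $z^i$, inequality (6), Hölder's inequality and (5) give

$$
\int\rho_i(h)^p\,dz^i
\le\Lambda\Bigl(\sum_{h'}\Pi_{hh'}^2\rho_{i-1}(h')^2\Bigr)^{p/2}
\le\Lambda\beta^{p/2-1}\sum_{h'}\Pi_{hh'}^2\rho_{i-1}(h')^p .
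$$

Summing over $h$ bounds $\int\|\rho_i\|_p^p\,dz^i$ by $\Lambda\beta^{p/2}\|\rho_{i-1}\|_p^p$. Hence

$$
\int\|\rho_r\|_p^p\,dz^1\cdots dz^r\le\Lambda^r\beta^{rp/2}T.
$$

Define

$$
Z=\{\,\beta\|\rho_r\|_p^p\ge K^{-2rp}\,\}.
$$

Markov's inequality proves (i).

**Step 3: accurate phases.** Let $v,u,\phi$ be as in (ii). Restrict $v,u$ to $S$, multiply them by the weights of Lemma 2, and rescale them together so that $\sum_Sv=1$. Their ratio is unchanged, and they now belong to $W'$.

Suppose that $\mu_1,\dots,\mu_{i-1}$ have been selected, and compute $\rho_{i-1}$ from $z^j=\mu_j\cdot\phi$. Let $\Psi$ be the attached polynomial. For each of its frequencies put $w_\mu=c_\mu\cdot(v,u)$. Then $\Pi w_\mu=w_\mu$ and $|w_\mu|\le Kv$. By (7) and the symmetry of the real matrix $\Pi$,

$$
\begin{aligned}
\sum_hv\rho_{i-1}
&\le\sum_\mu\sum_h\rho_{i-1}\,e(\mu\cdot\phi)\,w_\mu\\
&=\sum_\mu\sum_h\Pi\bigl(\rho_{i-1}e(\mu\cdot\phi)\bigr)\,w_\mu\\
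&\le K^2\max_\mu\sum_hv\,\bigl|\Pi\bigl(\rho_{i-1}e(\mu\cdot\phi)\bigr)\bigr| .
\end{aligned}
$$

Select a maximising frequency as $\mu_i$. After $r$ steps we obtain $M\in\mathcal M$ such that, at $z=M\phi$, we have $\sum v\rho_r\ge K^{-2r}$. Jensen's inequality and (5) now give

$$
K^{-2rp}\le\sum_hv\rho_r^p\le\beta\|\rho_r\|_p^p.
$$

Thus $M\phi\in Z$. ∎

## 4. Rule counts for time-series prediction

### 4.1 Integrable systems

**Assumption 1.** The state space is $X=B\times\mathbb T^n$, with $B\subset\mathbb R^l$ compact, and

$$
\Phi^h(I,\theta)=(I,\theta+h\omega(I)).
$$

Moreover:

(i) The frequency map $\omega$ is $C^1$ and has constant rank $r\ge1$ on a neighbourhood of $B$.

(ii) The output $F:X\to\mathbb R^m$ is continuous.

(iii) For some $I_0\in B$, the map $F(I_0,\cdot)$ is nondegenerate, and every neighbourhood of $I_0$ meets $B$ in positive Lebesgue measure.

For example, take the librations of a pendulum whose energies fill a compact interval strictly between rest and the separatrix, with the angle as output. They satisfy Assumption 1 with $r=1$. Positive-measure families of KAM tori (Pöschel, 1982), with the state as output, satisfy it with $r=n$.

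**Theorem 2.** Under Assumption 1, for every sufficiently small fixed $\varepsilon>0$,

$$
N_D(T)\asymp T^{r/(r+1)},\qquad N_S(T)\asymp T.
$$

The upper bounds hold for every $\varepsilon>0$ and do not require (iii).

*Proof.* **Upper bound for $N_D$.** Use the maximum of the usual distances on $B$ and $\mathbb T^n$. Choose $\delta>0$ so that $F$ varies by less than $\varepsilon$ between points at distance at most $2\delta$. Fix a continuous partition of unity $\chi_1,\dots,\chi_{n_0}$ on $X$, supported in $\delta$-balls with centres $(I_s,\theta_s)$.

Let $L\ge1$. By the constant rank theorem and compactness, $\omega(B)$ is covered by $a\le CL^r$ closed balls of radius $\delta/L$, with centres $\omega_i$. Let $Y_i$ be the set of states whose frequency lies in the $i$th ball. Cover $[0,T]$ by $b=\lceil T/L\rceil$ intervals $J_k$ of length at most $L$, with left endpoints $h_k$.

On $Y_i\times J_k$, use the static predictor

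$$
\sum_{s=1}^{n_0}\chi_s(\Phi^{h_k}x)\,
F\bigl(I_s,\theta_s+(h-h_k)\omega_i\bigr).
$$

Whenever a rule is active, the argument of its consequent is within $2\delta$ of $\Phi^hx$. The error is therefore less than $\varepsilon$. Lemma 1 gives

$$
N_D(T)\le n_0\,(CL^r+T/L).
$$

Take $L=T^{1/(r+1)}$.

**Lower bound for $N_D$.** Apply Theorem 1 with $d=1$, $G=F(I_0,\cdot)$ and $E=\operatorname{im}D\omega(I_0)$. For each $M\in\mathcal M$, the map $M\omega$ is a submersion at $I_0$.

Choose a closed ball $O$ about $I_0$ on which all these maps are submersions, and such that $|F(I,\cdot)-G|\le\varepsilon_0/2$ for $I\in B\cap O$. Each $M$ has rank $r$, so $\theta\mapsto M\theta$ sends Haar measure on $\mathbb T^n$ to Haar measure on $\mathbb T^r$. It follows that

$$
(I,\theta)\longmapsto(M\theta,\ M\omega(I)\bmod1) \tag{9}
$$

sends Lebesgue measure on $O\times\mathbb T^n$ to a measure with bounded density.

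Suppose that a DFS with $N$ rules has error less than $\varepsilon\le\varepsilon_0/2$. Sample it at $0,\dots,T-1$ and take $W$ from (4). By Theorem 1(ii), the inverse images of $Z$ under the finitely many maps (9) cover $(B\cap O)\times\mathbb T^n$. Theorem 1(i) then gives

$$
0<\operatorname{vol}(B\cap O)\le C'\,T(N/T)^{r+1},
$$

where $C'$ does not depend on $N$ or $T$. Thus $N\ge cT^{r/(r+1)}$.

**Static systems.** The upper bound is (2). For the lower bound, choose a nonzero integer vector $\nu$ orthogonal to all rational vectors that annihilate $E$. Since $G$ is nonconstant in direction $\nu$, some component $G_a$ has a Fourier coefficient $c_0\ne0$ at a frequency $\mu$ with $\mu\cdot\nu\ne0$. In particular, $\mu$ does not annihilate $E$.

Let $g$ be a static predictor with $N$ rules and error less than $|c_0|/4$. For $I\in B$ in a fixed small ball about $I_0$,

$$
\left|\int g_a(I,\theta,h)e(-\mu\cdot\theta)\,d\theta
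-c_0\,e(h\,\mu\cdot\omega(I))\right|\le |c_0|/2.
$$

Let $\Pi$ project onto the complex span of the $N$ sampled consequents $P_{j,a}$, and put $\mathbf e_\xi=(e(h\xi))_{h=0}^{T-1}$. The last inequality implies $\|\Pi\mathbf e_\xi\|_2^2\ge3T/4$ for $\xi=\mu\cdot\omega(I)$.

These values of $\xi$ fill a set of positive measure modulo one, independent of $T$, because $\mu\cdot\omega$ is a submersion at $I_0$. Since

$$
\int_0^1\|\Pi\mathbf e_\xi\|_2^2\,d\xi=\operatorname{tr}\Pi\le N,
$$

we obtain $N\ge cT$. ∎

**Remark 3.** The saving persists at high accuracy. Suppose that the Fourier coefficients of $F(I,\cdot)$ decay exponentially, uniformly in $I$. Use frequency balls of radius $1/L$, and truncate the Fourier series at order $K=O(\log(1/\varepsilon))$. On each block, expand

$$
e\bigl((h-h_k)\,\mu\cdot(\omega(I)-\omega_i)\bigr)
$$

in its Taylor series to order $O(K)$. This gives $O(K^{n+1})$ separated products. By Remark 2 and Lemma 1,

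$$
N_D(T)\le CT^{r/(r+1)}\log^{n+1}(1/\varepsilon),
$$

with $C$ independent of $T\ge1$ and $\varepsilon<1/2$.

### 4.2 Series with an acceleration trend

The automorphism

$$
(x_0,x_1,x_2)\longmapsto(x_0+x_1+x_2,\ x_1+2x_2,\ x_2)
$$

of $\mathbb T^3$ generates, in its first coordinate, the quadratic phase $\phi_x(h)=x_0+x_1h+x_2h^2$.

**Theorem 3.** Let $F:\mathbb T\to\mathbb R^m$ be continuous and nonconstant. Put $y(x,h)=F(\phi_x(h))$ for $x\in\mathbb T^3$ and $h=0,\dots,T-1$. For every sufficiently small fixed $\varepsilon>0$,

$$
N_D(T)=T^{3/4+o(1)},\qquad N_S(T)\asymp T.
$$

*Proof.* **Lower bounds.** Apply Theorem 1 with $G=F$, $n=r=1$ and $d=2$, so that $p=6$. Multiplication by a nonzero integer preserves Haar measure on $\mathbb T^3$. An accurate DFS must therefore satisfy

$$
1\le C_\eta T^{1+\eta}(N/T)^4
$$

for every $\eta>0$. This is the lower bound for $N_D$. The static count follows from (2) and the last part of the preceding proof, applied to the states with $x_2=0$.

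**Upper bound.** The local frequency now depends on the time window, so we apply Lemma 1 repeatedly. Fix an integer $q\ge4$, and first suppose $T=q^{4s}$ with $s\ge1$. Write $\|\cdot\|$ for the distance to $\mathbb Z$.

For $0\le i\le s+1$, a *cell of level $i$* is a product $Y\times J$ of the following kind. The set $J$ consists of $q^{2s-i}$ consecutive integers starting at some $h_0$. For some $c_1,c_2\in\mathbb T$, the set $Y$ is defined by

$$
\|x_2-c_2\|\le q^{-2s-2},\qquad
\|x_1+2h_0x_2-c_1\|\le q^{-i}.
$$

Let $N_i$ be the largest value of $N_D$ on such cells.

Cover the values of $x_2$ by $q^{2s+2}$ equal arcs, and divide the horizon into $q^{2s}$ equal windows. Every block lies in a cell of level zero. Hence

$$
N_D(T)\le2q^{2s+2}N_0.
$$

Next consider a cell of level $i\le s$. Divide $J$ into $q$ equal windows. Cover the possible values of $x_1+2h_0x_2$ by $2q$ arcs of radius $q^{-i-1}/2$. If a new window starts at $h_0+u$, then

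$$
\|2u(x_2-c_2)\|\le2q^{-i-2}\le q^{-i-1}/2.
$$

Each new block therefore lies in a cell of level $i+1$. Lemma 1 gives $N_i\le3qN_{i+1}$.

On a cell of level $s+1$,

$$
\|\phi_x(h_0+u)-\phi_x(h_0)-c_1u-c_2u^2\|\le q^{-2}+q^{-4}.
$$

Take a sufficiently fine partition of unity $\chi_1,\dots,\chi_{n_0}$ on $\mathbb T$, with centres $\theta_j$. For all large $q$, the memberships $\chi_j(\phi_x(h_0))$ and consequents $F(\theta_j+c_1u+c_2u^2)$ give error less than $\varepsilon$. Thus $N_{s+1}\le n_0$, and

$$
N_D(q^{4s})\le6n_0q^3(3q^3)^s.
$$

By monotonicity, $N_D(T)\le C_qT^{3/4+\log3/(4\log q)}$ for all $T$. Since $q$ can be arbitrarily large, the result follows. ∎

### 4.3 Chaotic series

Say that the output has *positive entropy* if there are $\delta,c>0$ such that, for all large $T$, at least $e^{cT}$ output curves are pairwise more than $\delta$ apart in the uniform norm on $[0,T]$. This holds, for instance, if the topological entropy is positive and $F$ is injective.

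**Proposition 1.** Consider a continuous semiflow on a compact metric space, with a continuous output of positive entropy. For every sufficiently small fixed $\varepsilon>0$, we have $N_D(T)\asymp N_S(T)\asymp T$.

*Proof.* By uniform continuity, the separated curves remain more than $\delta/2$ apart on a grid of $O(T)$ times. If $\varepsilon\le\delta/8$, their predictions are more than $\delta/4$ apart on this grid. They are therefore distinguished by $L=O(T)$ tests $g_a(x,h)>b$, where $b$ ranges over a bounded subset of $(\delta/4)\mathbb Z$.

Each test is a homogeneous linear inequality in $(A_1(x),\dots,A_N(x))$. Repeating tests if necessary, we may assume $L\asymp T$. If $N\le L$, the tests produce at most $(eL/N)^N$ patterns (Sauer, 1972). Hence $cT\le N\log(eL/N)$, which forces $N\ge c'T$. The upper bound is (2). ∎

## 5. Examples

### 5.1 Oscillatory functions with a vector disturbance

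The original DFS takes a vector $h$ and models $f(x+h)$. For rapidly oscillating $f$, the disturbance reduces the number of rules to its square root.

**Theorem 4.** Let $\psi:\mathbb R^n\to\mathbb R$ be smooth, with nonsingular Hessian at some point of $(0,2)^n$. Put

$$
y(x,h)=e(\lambda\psi(x+h))\in\mathbb C=\mathbb R^2,
\qquad x,h\in[0,1]^n.
$$

For fixed $0<\varepsilon\le1/4$ and $\lambda\to\infty$,

$$
N_D\asymp\lambda^{n/2},\qquad N_S\asymp\lambda^n.
$$

*Proof.* Divide both domains into cubes of side at most $\delta\lambda^{-1/2}$. On a block with corner $(x_i,h_k)$,

$$
\psi(x+h)=\psi(x+h_k)+\psi(x_i+h)-\psi(x_i+h_k)+O(\delta^2/\lambda).
$$

For small $\delta$, one complex separated product approximates $y$ on this block. By Remark 2, four static rules suffice there, and Lemma 1 gives $N_D\le C\lambda^{n/2}$. Interpolation in $h$ with mesh $\delta/\lambda$ gives $N_S\le C\lambda^n$.

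For the lower bounds, choose small balls of states and disturbances whose centres add up to the point with nonsingular Hessian. In the second ball take a grid of spacing $1/\lambda$, with $T\asymp\lambda^n$ points. Let $\chi$ be a smooth probability density supported in the first ball.

The gradient in $x$ of $\psi(x+h)-\psi(x+h')$ has size at least $c|h-h'|$, and all its derivatives are $O(|h-h'|)$. Repeated integration by parts gives

$$
\left|\int\chi(x)y(x,h)\overline{y(x,h')}\,dx\right|
\le C(1+\lambda|h-h'|)^{-n-1}.
$$

This Gram matrix has bounded absolute row sums, hence bounded norm. Write $y_x$ for the sampled vector $y(x,\cdot)$. For any orthogonal projector $\Pi$ on any subset of the grid,

$$
\int\chi(x)\|\Pi y_x\|_2^2\,dx\le C\operatorname{tr}\Pi. \tag{10}
$$

For a static system, project onto the complex span of its consequents. Then $\|\Pi y_x\|_2^2\ge3T/4$, so (10) gives $N_S\ge cT$.

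For a DFS, apply Lemma 2 to (4), with $D=3N$. Normalise the rescaled denominator $v$ to have sum one, and let $u$ be the corresponding complex numerator. Then $|u-vy_x|\le v/2$, and $\|v\|_2\le\sqrt\beta$ by (5). Therefore

$$
\frac12\le|\langle u,y_x\rangle|
=|\langle u,\Pi y_x\rangle|
\le\frac32\sqrt\beta\,\|\Pi y_x\|_2.
$$

Together with (10), this gives $1\le C\beta D$, and so $N^2\ge cT$. ∎

### 5.2 The Sylvester–Hadamard matrix

The *sign-rank* of a sign matrix is the least rank of a real matrix whose entries have those signs. Let

$$
H_n=\bigl((-1)^{x\cdot y}\bigr)_{x,y\in\{0,1\}^n}.
$$

Forster (2002) proved that its sign-rank is at least $2^{n/2}$. Tensor powers of a rank-three realisation of $H_2$ give the known upper bound $3^{\lceil n/2\rceil}$. We know of no earlier upper bound of order $2^{n/2}$.

**Theorem 5.** For every $n\ge1$,

$$
2^{n/2}\le\operatorname{signrank}(H_n)
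\le2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1.
$$

*Proof.* Only the upper bound needs proof. Write $x=(x',x'')$ and $y=(y',y'')$, with parts of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $a=2^{\lfloor n/2\rfloor}$ and $b=2^{\lceil n/2\rceil}$. List the possible first parts as $\xi_1,\dots,\xi_a$ and the possible second parts as $\eta_1,\dots,\eta_b$.

Define $i(x)$ and $k(y)$ by $x'=\xi_{i(x)}$ and $y''=\eta_{k(y)}$. Put

$$
\alpha(x,k)=(-1)^{x''\cdot\eta_k},\qquad
\beta(y,i)=(-1)^{\xi_i\cdot y'},
$$

with value zero when the index is out of range. The matrix

$$
U_{xy}=\sum_{t=2}^{a+b}
\Bigl[e^{-(t-2i(x))^2}\alpha(x,t-i(x))\Bigr]
\Bigl[e^{-(t-2k(y))^2}\beta(y,t-k(y))\Bigr]
$$

has rank at most $a+b-1$.

Multiply an entry by $e^{2(i(x)-k(y))^2}$ and use (3). The term $t=i(x)+k(y)$ becomes $(-1)^{x\cdot y}$. The other terms have total modulus at most $2\sum_{j\ge1}e^{-2j^2}<1$. Thus $U$ has the signs of $H_n$. ∎

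Unbounded-error communication complexity equals the binary logarithm of sign-rank up to an additive constant (Paturi and Simon, 1986). For the inner product modulo two on $n$ bits, it is therefore $n/2+O(1)$.

## 6. Conclusions and future work

Disturbing the firing levels changes the order of growth of a fuzzy predictor. Under Assumption 1, it lowers the exponent of the rule count from $1$ to $r/(r+1)$, and no choice of memberships, disturbances or consequents lowers it further. For outputs of positive entropy, it can save only a constant factor.

The exponents in Theorems 2 and 3 both have the form $\kappa/(\kappa+1)$, where the number of distinguishable orbits of length $L$ grows like $L^\kappa$. This $\kappa$ is the polynomial entropy (Marco, 2013), equal to $r$ and $3$ respectively. We do not claim the formula for general systems, and it would be useful to know where it holds.

The results concern uniform error and the number of rules. The construction uses a known model, nonconvex fuzzy sets and weights of very different sizes. The corresponding counts for mean-square error or convex fuzzy sets, and the identification of such predictors from data, remain to be studied.
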